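# Which Causal Strengths Can Coexist? A Representation Theorem and the Number of Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eells' difference measure of causal strength multiplies along a single path. This paper asks which laws it obeys when only the causal order of $n$ propositional variables is given. I obtain three results. (1) The possible tables of pairwise strengths are exactly the mixtures of balanced signed graphs. Every table with entries in $[-1/2,1/2]$ is possible, and no larger interval has this property for all $n$. (2) Producing every possible table requires $2\log_2 n+O(1)$ hidden propositional variables, but only $\Theta(\log\log n)$ if a fixed, sufficiently small error is tolerated. (3) With $k$ hidden variables, the largest bound on the entries below which all tables of all sizes can be produced is $1/2-\Theta(2^{-k})$. This bound is positive even for $k=0$.

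## 1 Introduction

Since Boole, it has been known that probability judgments may be acceptable one by one and yet impossible together. Judgments of causal strength also come in groups. One trial reports how strongly a drug promotes a regular heartbeat, a second how strongly a regular heartbeat promotes survival, and a third how strongly the drug affects survival. Can all three be right about the same population? If so, do the numbers commit us to variables that none of the reports mentions?

Sprenger (2016, 2018) gives axiomatic foundations for the measure

$$\eta_d(C,E)=p(E\mid do(C))-p(E\mid do(\neg C)),$$

which he associates with Eells (1991). One of his adequacy conditions links several strengths: if $C\to X\to E$ is the only connection between $C$ and $E$, then $\eta_d(C,E)=\eta_d(C,X)\,\eta_d(X,E)$. The 2016 draft leaves the behavior of $\eta_d$ in more complicated networks open. I ask what is left of such laws when the network may be anything at all.

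The closest earlier result concerns real-valued variables. Jahn and Janzing (2026, Lemma 2.3) show that every acyclic list of total effects is produced by a linear model, so that in their setting there are no such laws. For propositional variables, Robins (1989) and Manski (1990) bound a single effect by observed probabilities. Work on the surrogate paradox treats three variables (Chen et al., 2007), with sharp bounds when further data are available (Yin et al., 2020). For larger systems there are inequalities on entire interventional distributions (Kang and Tian, 2006), exact but very large linear programs (Balke and Pearl, 1997; Rossetto and Antonucci, 2026), and relaxations of such programs (Zeitler and Silva, 2022). The size of hidden causes has been studied for given graphs and observed distributions (Rosset et al., 2018; Zjawin et al., 2021). To my knowledge, the possible tables of strengths have not been described explicitly, and the number of hidden variables they require has not been studied.

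This paper does both. The description turns out to be simple, and it connects causal strength with the geometry of cuts (Deza and Laurent, 1997). Counting hidden variables is harder, since the variables in the table can serve as sources of chance for each other. Here I use martingale arguments and methods from the theory of probabilistically checkable proofs.

Section 2 sets up the framework and states the representation theorem. Section 3 contains the results on hidden variables, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 The Framework and the Representation Theorem

All variables are propositional, with values $+1$ (true) and $-1$ (false). Logarithms are to base 2.

**Causal Models:** A model is a finite sequence of variables with a *mechanism* for each. The mechanism gives the probability that the variable is true for every assignment of values to its predecessors. Such an assignment is a *history*. An intervention replaces one mechanism by a constant.

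Every causal Bayesian network on propositional variables has this form. Among the variables of a model, we single out the *listed* variables $X_1,\dots,X_n$, which occur in this order. The others are *hidden*. They may stand anywhere in the sequence, as common causes, mediators, or both. The chance within a mechanism does not count as a hidden variable.

**Possible Tables:** A *table* is an array $\eta=(\eta_{ij})_{i<j}$ of $N=\binom n2$ real numbers. A model *produces* it if $\eta_{ij}=\eta_d(X_i,X_j)$ for all $i<j$. A table is *possible* if some model produces it.

Thus every entry is a total effect, and all entries refer to the same background context. Table 1 returns to the drug ($X_1$), the heartbeat ($X_2$) and survival ($X_3$). The three sets of hypothetical reports look much alike, but the results below give three different verdicts.

| $\eta_{12}$ | $\eta_{23}$ | $\eta_{13}$ | Verdict |
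|---|---|---|---|
| 0.60 | 0.60 | −0.60 | possible without hidden variables |
| 0.65 | 0.65 | −0.65 | possible, but only with hidden variables |
| 0.70 | 0.70 | −0.70 | impossible |

*Table 1: A motivating example.*

The simplest pattern of causation and prevention divides the variables into two camps. Causation occurs only within a camp, and prevention only between camps. This is Harary's (1953) notion of a balanced signed graph.

**Balance:** A table is *balanced* if there is $s\in\{\pm1\}^n$ with $\eta_{ij}\in\{0,s_is_j\}$ for all $i<j$.

These patterns generate all the others.

**Theorem 1** *For every table $\eta$, the following are equivalent.*

*(a) $\eta$ is possible.*

*(b) There is a distribution $q$ on $\{\pm1\}^n$ with $-q(s_i\ne s_j)\le\eta_{ij}\le q(s_i=s_j)$ for all $i<j$.*

*(c) $\eta$ is a convex combination of balanced tables.*

*(d) For all real weights $a_{ij}$,*

$$\sum_{i<j}a_{ij}\eta_{ij}\ \le\ \max_{s\in\{\pm1\}^n}\ \sum_{i<j}\max(0,\,a_{ij}s_is_j).$$

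For one pair, (b) is the Robins–Manski bound. The theorem says that, given the distribution, all $N$ effects can be moved independently within these bounds. The polytope in (c) is the signed version of the bipartite subgraph polytope (Barahona et al., 1985).

Take a cycle of $r$ listed variables, ignoring direction, with an odd number of negative entries on it. Using the signs of the entries as weights in (d), we get

$$\sum_{ij\text{ on the cycle}}|\eta_{ij}|\le r-1. \tag{Cycle Law}$$

This excludes the last row of Table 1. There are other laws too. The five-variable table with all entries $-2/3$ obeys the Cycle Law, but it is impossible: at most six of the ten pairs can disagree, whereas (b) requires $20/3$ on average. In general, the situation resembles the one that Pitowsky (1991) found for correlations.

**Corollary 1** *Deciding whether a table with rational entries is possible is NP-complete, even if all entries are $0$ or $-2/3$.*

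All this complexity is confined to tables with some strong entries.

**Theorem 2** *(i) For $n\ge2$ and $t\ge0$, all $n$-variable tables with entries in $[-t,t]$ are possible if and only if $t\le\lfloor n^2/4\rfloor/N$.*

*(ii) For $u,v\ge0$, all tables of all sizes with entries in $[-u,v]$ are possible if and only if $u\le1/2$ and $u+v\le1$.*

The constant in (i) equals $2/3$ for $n=3$ and tends to $1/2$. For all-negative tables it is familiar from fractional coverings of complete graphs by cuts (Šámal, 2009). One consequence is that every ranking of the $N$ strengths is possible, with any signs consistent with it. The laws of $\eta_d$ are therefore invisible at the level of ordinal equivalence. Part (ii) also reveals an asymmetry: causation alone obeys no laws, while prevention alone does.

Other measures behave differently. Besides $\eta_d$, Sprenger characterizes $\eta_*(C,E)=p(E\mid do(C))$. The Lewis measure in his list is a function of the ratio $p(E\mid do(C))/p(E\mid do(\neg C))$. The Cheng and Good measures are functions of the corresponding ratio for $\neg E$.

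**Proposition 1** *Every array $(c_{ij})_{i<j}$ in $[0,1]$ is the array of $\eta_*$-values of some model. For each of the two ratios, every array in $(0,\infty)$ is the array of its values in some model.*

## 3 The Hidden-Variable Theorems

With three variables and nothing hidden, one trace of Sprenger's multiplicativity survives the addition of a direct path.

**Proposition 2** *A three-variable table with entries in $[-1,1]$ is produced by a model without hidden variables if and only if*

$$|\eta_{13}-\eta_{12}\eta_{23}|\le1.$$

Together with Theorem 2, this gives the first two rows of Table 1. So three effect sizes can establish the existence of a hidden variable, without any observational data. How many hidden variables can a larger table establish?

**Hidden-Variable Cost:** $\kappa(n,\varepsilon)$ is the least $k$ such that every possible $n$-variable table is within $\varepsilon$, in each entry, of a table produced with at most $k$ hidden variables.

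**Theorem 3** *For $n\ge5$,*

$$\Big\lceil\log\Big(\tbinom{n-3}2+1\Big)\Big\rceil\ \le\ \kappa(n,0)\ \le\ \Big\lceil\log\Big(\tbinom n2+1\Big)\Big\rceil .$$

Each power of two separates these bounds for at most three values of $n$. Hence the theorem gives $\kappa(n,0)$ exactly outside a set of density zero.

Measured strengths are never exact, so it matters whether the cost remains unbounded when we tolerate an error. It does, although it grows much more slowly. Let $H_2$ be the binary entropy function.

**Theorem 4** *For $n\ge4$ and $0<\varepsilon\le1/1000$,*

$$\big(1-2H_2(55\varepsilon)\big)\lfloor\log\log n\rfloor-1\ \le\ \kappa(n,\varepsilon)\ \le\ \log\log n+2\log(1/\varepsilon)+1 .$$

The coefficient on the left is positive throughout this range and tends to 1 as $\varepsilon\to0$.

The lower bound has to overcome an obstacle. If errors are tolerated, every listed variable may be slightly chancy, and its successors can use the outcome. The total supply of chance then grows with $n$, even when nothing is hidden. The proof therefore builds a table that needs the chance *early*. Its entries force the first $\lfloor\log\log n\rfloor$ variables to have almost maximal joint entropy, and they also force each of these variables to be almost determined by its history.

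The same supply of chance can be put to work for tables of moderate strength.

**Free Range:** $\tau_k$ is the supremum of those $t$ for which every table, of every size, with entries in $[-t,t]$ is produced with at most $k$ hidden variables.

**Theorem 5** *For every $k\ge0$,*

$$\max\Big\{\frac1{30},\ \frac12-\frac{3}{2^{k+1}}\Big\}\ \le\ \tau_k\ \le\ \frac12-\frac1{2^{k+6}} .$$

Thus strengths of absolute value at most $1/30$ never establish a hidden variable, however many of them we collect. Producing all tables with entries of absolute value at most $1/2-\varepsilon$ takes $\log(1/\varepsilon)+O(1)$ hidden variables, independently of their size. At $1/2$ itself every table is still possible, but no fixed number of hidden variables suffices.

## 4 Discussion

In an arbitrary network, the laws of $\eta_d$ are exactly the laws of mixtures of balanced tables. Table 2 summarizes what it takes to produce the tables that obey them.

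| Tables to be produced | Hidden variables needed |
|---|---|
| all possible $n$-variable tables, exactly | $2\log n+O(1)$ |
| the same, within a fixed $\varepsilon\in(0,1/1000]$ | $\Theta(\log\log n)$ |
| all tables with $\lvert\eta_{ij}\rvert\le1/2-\varepsilon$, exactly | $\log(1/\varepsilon)+O(1)$ |
| all tables with $\lvert\eta_{ij}\rvert\le1/30$, exactly | $0$ |

*Table 2: The worst-case cost of producing tables of causal strengths.*

The results add a consideration to Sprenger's case for a plurality of measures. Reports of $\eta_d$ that respect a common causal order can still contradict each other. By Proposition 1, such reports of $\eta_*$, or of positive finite risk ratios, cannot.

My constructions use histories of probability zero, but the laws do not depend on this. By continuity, the tables of strictly positive models are dense among the possible tables. They also form a convex set, since a new first hidden variable can choose between two models. Hence they include the whole interior of the polytope. Moreover, the tables produced with at most $k$ hidden variables form a compact set. If it misses a possible table, it therefore misses an open set of tables of strictly positive models.

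Several questions remain. First, I have not determined $\tau_0$, or whether $2^k(1/2-\tau_k)$ converges. Second, Theorem 4 covers small errors only. For which $\varepsilon$ is $\kappa(n,\varepsilon)$ bounded in $n$? Third, the models constructed here are densely connected and finely tuned. It would be useful to know which further laws hold when each variable has few parents.

## Proofs of the Theorems

### Preliminaries

Let $h_i$ be the random history preceding $X_i$, including hidden variables. For $j>i$, let $m_j(h,x)$ be the expectation of $X_j$ when the mechanisms are run onward from the history $h$ followed by $X_i=x$. This is defined even if $p(h,x)=0$. An intervention on $X_i$ leaves the distribution of $h_i$ unchanged, so

$$2\eta_{ij}=\mathbb E\,[m_j(h_i,+1)-m_j(h_i,-1)]. \tag{1}$$

The bracket equals $X_i\,[m_j(h_i,X_i)-m_j(h_i,-X_i)]$. Therefore

$$2\eta_{ij}=\mathbb E[X_iX_j]-\mathbb E[X_i\,m_j(h_i,-X_i)],\qquad\text{and so}\qquad \big|2\eta_{ij}-\mathbb E[X_iX_j]\big|\le1. \tag{2}$$

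The lower bounds in Theorems 4 and 5 use a refinement. At a history $h$ preceding a listed variable, fix a value $x(h)$ to which the mechanism gives probability at least $1/2$, and call it the *usual* value. Let $Y$ be the average of the variables $X_j$, $j\in J$, all later than $X_i$. Let $M$ be the corresponding average of the $m_j$, and put $\ell_i=1-X_iM(h_i,-X_i)\ge0$. Averaging (2), and then keeping only the contribution of the usual value, gives

$$\mathbb E\ell_i=1+\frac2{|J|}\sum_{j\in J}\eta_{ij}-\mathbb E[X_iY], \tag{3}$$

$$\mathbb E[\ell_i\mid h_i=h]\ \ge\ \tfrac12\big(1-|M(h,-x(h))|\big). \tag{4}$$

The constructions rest on the following lemma.

**Lemma 1** *Fix a sequence of listed and hidden variables and a joint distribution $p$. Let $d_i$ be the probability that the value of $X_i$ is certain given $h_i$, and let $w_i=X_i/(2p(X_i\mid h_i))$, where $p(X_i\mid h_i)$ is the conditional probability of the value taken. A table is produced by a model with this sequence and distribution if and only if*

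$$\big|\eta_{ij}-\mathbb E[w_iX_j]\big|\le d_i/2\qquad\text{for all }i<j.$$

*Proof.* By (1), $\eta_{ij}=\frac12\sum_{h,x}p(h)\,x\,m_j(h,x)$. The terms with $p(h,x)>0$ add up to $\mathbb E[w_iX_j]$. In the other terms, the weights $p(h)$ add up to $d_i$. This proves necessity.

Conversely, write $\eta_{ij}=\mathbb E[w_iX_j]+b_{ij}d_i/2$ with $|b_{ij}|\le1$. At histories of positive probability, take the mechanisms from $p$. Every other history has a unique shortest initial segment of probability zero. If that segment ends with $X_i=x$, give each later $X_j$ the mean $xb_{ij}$. Choose the remaining mechanisms arbitrarily. The model has distribution $p$, and $x\,m_j(h,x)=b_{ij}$ whenever $p(h)>0=p(h,x)$. So it produces $\eta$. □

### Proof of Theorem 1 (Representation Theorem)

Condition (b) can be written as $|2\eta_{ij}-\mathbb E_q[s_is_j]|\le1$. So (a) implies (b) by (2).

Suppose (b) holds with $q$ supported on at most $2^k$ points. Put $k$ hidden variables first, let them select $s$ according to $q$, and set $X_i=s_i$. For this distribution $d_i=1$ and $w_i=X_i/2$. Lemma 1 gives (a), with $k$ hidden variables.

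Next, (b) lets us write $\eta_{ij}=\mathbb E[(s_is_j+B_{ij})/2]$, where the $B_{ij}$ are random signs with suitable means. Since $(s_is_j+B_{ij})/2\in\{0,s_is_j\}$, this gives (c). Conversely, a balanced table satisfies (b) with a point mass, and (b) is preserved by mixing.

Finally, the right side of (d) is the maximum of its left side over balanced tables. So (c) and (d) are equivalent by the separation theorem. □

### Proof of Corollary 1 (Complexity)

By Carathéodory's theorem, the vector $(\mathbb E_q[s_is_j])_{i<j}$ is attained by a distribution on at most $N+1$ points. We can guess these points and solve a linear program, so the problem is in NP.

For hardness, we reduce from graph 3-coloring. Take a variable $X_0$, and variables $X_{v,c}$ and $X_{e,c}$ for each vertex $v$, edge $e$ and color $c$, in any order. Form the groups $\{X_0,X_{v,1},X_{v,2},X_{v,3}\}$ and, for $e=uv$, the groups $\{X_0,X_{u,c},X_{v,c},X_{e,c}\}$. Give a pair the entry $-2/3$ if it lies in a group, and $0$ otherwise.

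If (b) holds, each group has at least four disagreeing pairs on average. Four is the maximum, and it is attained just when exactly one other member agrees with $s_0$. Any $s$ in the support of $q$ thus gives a proper coloring: assign to $v$ the color $c$ with $s_{v,c}=s_0$.

Conversely, take a proper coloring and permute its colors at random. Let $s_0=1$. Let $s_{v,c}=1$ just when $v$ has color $c$, and $s_{e,c}=1$ just when neither end of $e$ has color $c$. Every pair in a group then disagrees with probability $2/3$, so (b) holds. □

### Proof of Theorem 2 (The Threshold)

(i) Put $t_n=\lfloor n^2/4\rfloor/N$. A sign vector has at most $\lfloor n^2/4\rfloor$ disagreeing pairs. By (b), the constant table $-t$ is therefore impossible for $t>t_n$.

For the converse, let $n$ be even, and choose $\sigma_{ij}\in\{\pm1\}$ with $\eta_{ij}=\sigma_{ij}|\eta_{ij}|$. Pick a uniformly random perfect matching of the indices. Independently for each matched pair $i<j$, let $s_i$ be a fair sign and $s_j=\sigma_{ij}s_i$. Then every pair satisfies

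$$q(s_is_j=\sigma_{ij})=\frac12+\frac1{2(n-1)}=t_n,$$

which gives (b). For odd $n$ we have $t_n=t_{n+1}$, so we can add a last variable and delete it afterwards.

(ii) If $u\le1/2$, there are independent, identically distributed signs with $q(s_i\ne s_j)=u$. They verify (b) for all tables with entries in $[-u,1-u]$.

Conversely, the constant tables $-u$ show that $u\le\lim t_n=1/2$. Now let $n$ be a power of two and $Q$ the symmetric Sylvester–Hadamard matrix of order $n$. Its eigenvalues are $\pm\sqrt n$, so $\sum_{i<j}Q_{ij}s_is_j=O(n^{3/2})$ uniformly in $s$. Put $\eta_{ij}=v$ where $Q_{ij}=1$, and $\eta_{ij}=-u$ elsewhere. With weights $Q_{ij}$, condition (d) gives $(u+v)N/2\le N/2+O(n^{3/2})$. Hence $u+v\le1$. □

### Proof of Proposition 1 (Other Measures)

Start with independent hidden variables $U_1,\dots,U_n$, each true with probability $\pi$. Let $X_j$ copy $U_j$ as long as all earlier listed variables agree with their $U$'s. If the first disagreement is $X_i=x$, let $X_j$ be true with probability $c_{ij}(x)$. Then

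$$p(X_j\mid do(X_i))=\pi^2+(1-\pi)c_{ij}(+1),\qquad p(X_j\mid do(\neg X_i))=\pi(1-\pi)+\pi c_{ij}(-1).$$

Taking $\pi=0$ settles the claim for $\eta_*$. For prescribed ratios $r_{ij}>0$, take $c_{ij}(-1)=\pi$ and $c_{ij}(+1)=\pi(r_{ij}-\pi)/(1-\pi)$. These are probabilities for small $\pi>0$, and the displayed quantities become $\pi r_{ij}$ and $\pi$. For the second ratio, apply this to $1/r_{ij}$ and interchange true and false. □

### Proof of Proposition 2 (Three Variables)

Relabeling the values of $X_1$ or $X_3$ preserves the condition. So assume $x=\eta_{12}\ge0$ and $y=\eta_{23}\ge0$. We must show that the range of $\eta_{13}$ is $[xy-1,1]$.

Let $b_\pm$ and $c_{\pm\pm}$ be the mechanisms of $X_2$ and $X_3$. Since $x=b_+-b_-$, we have $b_+\ge x$ and $1-b_-\ge x$. The number $y$ is a weighted average of $c_{++}-c_{+-}$ and $c_{-+}-c_{--}$. If the first difference is at least $y$, then $p(X_3\mid do(X_1))\ge b_+c_{++}\ge xy$. If the second is, then $p(\neg X_3\mid do(\neg X_1))\ge(1-b_-)(1-c_{--})\ge xy$. In both cases $\eta_{13}\ge xy-1$.

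Conversely, let $X_1$ be true with probability 1. Choose $b_+\in[x,1]$, $c_{+-}\in[0,1-y]$ and $c\in[0,1]$. Put $b_-=b_+-x$, $c_{++}=c_{+-}+y$ and $c_{-+}=c_{--}=c$. Then $\eta_{12}=x$, $\eta_{23}=y$, and $\eta_{13}=c_{+-}+b_+y-c$ takes every value in $[xy-1,1]$. □

### Proof of Theorem 3 (Exact Cost)

The upper bound follows from Carathéodory's theorem and the proof of Theorem 1. The lower bound combines a causal argument with a dimension count, in the spirit of the quadratic bounds for $\ell_1$-embeddings (Ball, 1990).

Let $B$ be the set of sign vectors with $|\sum_i s_i|\le1$. These are the vectors with $\lfloor n^2/4\rfloor$ disagreeing pairs. For $s\in B$, let $\eta^s_{ij}$ be $-1$ if $s_i\ne s_j$ and $0$ otherwise. The convex hull $P$ of these balanced tables consists of possible tables.

First, suppose that a model with at most $k$ hidden variables produces $\eta\in P$. The entries of $\eta$ sum to $-\lfloor n^2/4\rfloor$, and $\eta_{ij}\ge-p(X_i\ne X_j)$ by (2). Hence all these inequalities are equalities, and $(X_1,\dots,X_n)\in B$ almost surely. By (2), equality means that

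$$m_j(h,-x)=x\quad\text{for all }j>i,\text{ whenever }p(h_i=h,\,X_i=x)>0 .$$

Let $i\le r:=n-3$, and suppose both values of $X_i$ can occur after some history of positive probability. Then $X_i=+1$ is followed there by listed values $-1$ only, and $X_i=-1$ by listed values $+1$ only. The two resulting sums differ by $2(n-i-1)\ge4$, although both lie in $[-1,1]$. This is a contradiction.

So each of $X_1,\dots,X_r$ is certain given its history. By induction, they are almost surely functions of the hidden variables, and they take at most $2^k$ joint values. Since $\eta_{ij}=-p(X_i\ne X_j)$, the restriction of $\eta$ to these variables lies in the convex hull of at most $2^k$ restricted tables $\eta^s$.

Second, the restriction of $P$ has full dimension $\binom r2$. Suppose that $\sum_{i<j\le r}a_{ij}s_is_j$ is constant on $B$. Fix $i<j\le r$, and choose the other $r-2$ signs with sum in $[-1,1]$. Each of the four choices of $(s_i,s_j)$ can be completed to a member of $B$ by the last three signs. Multiplying the four equations by $s_is_j$ and adding them gives $a_{ij}=0$.

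A convex set of dimension $\binom r2$ is not covered by finitely many convex sets of smaller dimension. If $k$ hidden variables suffice for all of $P$, we must therefore have $2^k-1\ge\binom r2$. □

### Proof of Theorem 4 (Approximate Cost)

The upper bound is a standard sampling argument (cf. Newman, 1991). Take $q$ as in Theorem 1(b), and draw $L=2^k$ independent samples, where $k=\lceil\log\log n+2\log(1/\varepsilon)\rceil$. By Hoeffding's inequality, the probability that some empirical frequency of $s_i\ne s_j$ is off by more than $\varepsilon$ is at most $2Ne^{-2L\varepsilon^2}<1$. So some distribution on at most $L$ points satisfies (b) for a table within $\varepsilon$ of the given one. That table is produced with $k$ hidden variables.

For the lower bound, let $m=\lfloor\log\log n\rfloor$ and $Z=\{\pm1\}^m$. Let $F$ be the set of all functions $Z\to\{\pm1\}$, and let $\langle f,g\rangle$ be the average of $fg$ over $Z$. Index the first $|F|\le n$ listed variables by $F$, beginning with the $m$ coordinate functions. Give the pair $f,g$ the entry $(\langle f,g\rangle-1)/2$, and give all remaining pairs the entry 0. This table satisfies (b): choose $z\in Z$ uniformly and put $s_f=f(z)$.

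The vector $(f(z))_{f\in F}$ is the long code of $z$ (Bellare et al., 1998). The second step below adapts the linearity test of Blum et al. (1993) and the noise test of Khot et al. (2007), with their usual Fourier analysis (O'Donnell, 2014).

Suppose that a model with at most $k$ hidden variables produces this table within $\varepsilon$. Write $\varphi(f)=X_f$, so that $\varphi:F\to\{\pm1\}$ is a random function. By (2),

$$\mathbb E[\varphi(f)\varphi(g)]\le\langle f,g\rangle+2\varepsilon, \tag{5}$$

and this also holds for $f=g$.

**Fact 1** If $f_1+\dots+f_r=0$, with repetitions allowed, then $\varphi(f_1)+\dots+\varphi(f_r)=0$ except with probability at most $\varepsilon r(r-1)/2$.

Indeed, $r$ is even, so the latter sum is an even integer. By (5), its second moment is at most $2\varepsilon r(r-1)$.

*First step: the entropy of $X_1,\dots,X_m$ is small.* Let $Y=(\varphi(\mathbf 1)+\varphi(-\mathbf 1))/2$, where $\pm\mathbf 1$ are the constant functions. Fact 1 gives $\mathbb E|Y|\le\varepsilon$. For $i\le m$, the strength of $X_i$ on each of these two variables is at most $-1/2+\varepsilon$. So (3) gives $\mathbb E\ell_i\le3\varepsilon$.

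Let $\rho(h)\le1/2$ be the probability of the unusual value at $h$, and abbreviate $M^*(h)=|M(h,-x(h))|$. Since $M$ is a conditional expectation of $Y$ at histories of positive probability, $\mathbb E[\rho(h_i)M^*(h_i)]\le\mathbb E|Y|$. With (4), we obtain

$$\mathbb E\rho(h_i)\le\tfrac12\mathbb E[1-M^*(h_i)]+\mathbb E[\rho(h_i)M^*(h_i)]\le4\varepsilon .$$

By concavity, $H(X_i\mid h_i)\le H_2(4\varepsilon)$. Apply the chain rule to all variables up to $X_m$. Each hidden variable contributes at most one bit, so

$$H(X_1,\dots,X_m)\le k+mH_2(4\varepsilon). \tag{6}$$

*Second step: decoding.* Expand

$$\varphi(f)=\sum_{S\subseteq Z}\hat\varphi(S)\chi_S(f),\qquad \chi_S(f)=\prod_{z\in S}f(z).$$

The squares of the random coefficients $\hat\varphi(S)$ sum to 1. Put $W=\sum_{|S|\ne1}\hat\varphi(S)^2$.

Choose $f$ uniformly, and obtain $g$ by negating each value of $f$ independently with probability $3/4$. The average of $\langle f,g\rangle$ is $-1/2$. For fixed $\varphi$, the average of $\varphi(f)\varphi(g)$ is

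$$\sum_S(-\tfrac12)^{|S|}\hat\varphi(S)^2\ \ge\ -\tfrac12(1-W)-\tfrac18W .$$

So (5) implies $\mathbb EW\le16\varepsilon/3\le6\varepsilon$.

Now let $f,g,g'\in F$ have pointwise majority $\mu$. Then $f+g+g'-2\mu-fgg'=0$. By Fact 1 with $r=6$, except with probability at most $15\varepsilon$,

$$\varphi(f)+\varphi(g)+\varphi(g')+\varphi(-fgg')=-2\varphi(-\mu).$$

Four signs with sum $\pm2$ have product $-1$. Hence

$$\mathbb E[\varphi(f)\varphi(g)\varphi(g')\varphi(-fgg')]\le-1+30\varepsilon.$$

Keep $f$ fixed and average over independent uniform $g,g'$. The average of the product of the last three factors is $\sum_S\hat\varphi(S)^3\chi_S(-f)$. The terms with $|S|\ne1$ have total absolute value at most $W$. Therefore

$$\mathbb E\Big[\varphi(f)\sum_{z\in Z}\hat\varphi(\{z\})^3f(z)\Big]\ge1-36\varepsilon\qquad\text{for every }f\in F. \tag{7}$$

Given $\varphi$, draw a point $\zeta\in Z$ and a sign $\sigma$ as follows. With probability $|\hat\varphi(\{z\})|^3$, let $\zeta=z$ and let $\sigma$ be the sign of $\hat\varphi(\{z\})$. With the remaining probability, draw both uniformly and independently. The left side of (7) is $\mathbb E[\varphi(f)\,\sigma f(\zeta)]$, so

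$$p\big(\varphi(f)\ne\sigma f(\zeta)\big)\le18\varepsilon\qquad\text{for every }f\in F. \tag{8}$$

*Third step: the entropy of $X_1,\dots,X_m$ is large.* For $A\subseteq Z$, let $f$ be $-1$ on $A$ and $+1$ elsewhere. By (5), $p(\varphi(f)\ne\varphi(\mathbf 1))\ge|A|/2^m-\varepsilon$. Applying (8) to $f$ and $\mathbf 1$ gives $p(\zeta\in A)\ge|A|/2^m-37\varepsilon$.

Thus $\zeta$ is within $37\varepsilon$ of uniform in total variation. On an enlarged probability space, there is a uniform $\zeta'$ with $p(\zeta'\ne\zeta)\le37\varepsilon$. Applying (8) to the coordinate functions gives $p(\sigma X_i\ne\zeta'_i)\le55\varepsilon$ for $i\le m$. The point $\zeta'$ is determined by $X_1,\dots,X_m$, by $\sigma$, and by the $m$ indicators of these errors. Hence

$$m=H(\zeta')\le H(X_1,\dots,X_m)+1+mH_2(55\varepsilon).$$

Together with (6), this yields $k\ge m(1-2H_2(55\varepsilon))-1$. □

### Proof of Theorem 5 (Free Range)

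The proof has three parts. In the two constructions we may enlarge the table by zero entries, since deleting the last variables of a model does not affect the earlier ones.

*First part: $\tau_k\ge1/2-3/2^{k+1}$.* Let $L=2^k$, and let $Q$ be a Hadamard matrix of order $L$. The hidden variables come first and select $u\in\{1,\dots,L\}$ uniformly. Divide the listed variables into consecutive blocks $X_{b,1},\dots,X_{b,L}$, for $b\ge1$. Take independent fair signs $Z_1,Z_2,\dots$, put $Z_0=1$, and define a joint distribution by

$$X_{b,u}=Z_b,\qquad X_{b,r}=Q_{ru}Z_{b-1}\quad(r\ne u).$$

The $Z_b$ are values of listed variables, not further hidden variables. For $i=(b,r)$ we have $d_i=1-1/L$. Also, $w_i=X_i$ if $u=r$, and $w_i=X_i/2$ otherwise. Let $j=(b',r')$ be later than $i$.

- If $b'=b$, then $\mathbb E[w_iX_j]=\frac1{2L}\sum_{u\ne r,r'}Q_{ru}Q_{r'u}$. The full sum over $u$ is zero, so this has absolute value at most $1/L$.
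- If $b'=b+1$, only $u=r$ can contribute, and again $|\mathbb E[w_iX_j]|\le1/L$.
- If $b'\ge b+2$, then $\mathbb E[w_iX_j]=0$.

By Lemma 1, we can produce every table with $|\eta_{ij}|\le\frac12(1-\frac1L)-\frac1L=\frac12-\frac3{2L}$.

*Second part: $\tau_k\ge\tau_0\ge1/30$.* Let $|\eta_{ij}|\le t=1/30$. We construct a distribution without hidden variables to which Lemma 1 applies. For $j\le4$, give $X_j$ the conditional mean

$$\mu_j=\sum_{i<j}\eta_{ij}(X_i-\mu_i).$$

By induction, $1+|\mu_j|\le(1+t)^{j-1}$. Writing $x$ for the values of these four variables, we have $p(x)=\frac1{16}\prod_j(1+x_j\mu_j)$ and $w_i=x_i/(1+x_i\mu_i)$. Any product of distinct factors $1+x_j\mu_j$ differs from 1 by at most $(1+t)^6-1<1/4$.

For $i,l\le4$, we have $\mathbb E[w_i\mid h_i]=0$, $\mathbb E[w_iX_i\mid h_i]=1$ and $\mathbb E[X_l-\mu_l\mid h_l]=0$. So $\mathbb E[w_i(X_l-\mu_l)]$ is 1 if $l=i$ and 0 otherwise. It follows that $\mathbb E[w_iX_j]=\eta_{ij}$ for $i<j\le4$.

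Let $A_j=\{x:x_1x_2x_3x_4=(-1)^j\}$. This set and its complement each have probability at least $3/8$. For $j\ge5$, define $X_j$ as follows, with a vector $\beta_j\in\mathbb R^4$ to be chosen.

- If $x\in A_j$, then $X_j$ is a *coin*, with conditional mean $f_j(x)=2\beta_j\cdot x$ given its whole history.
- If $x\notin A_j$, then $X_j$ is the *product* $X_{j-1}X_{j-3}$.

In the second case, each factor is a coin or one of the first four variables.

To choose $\beta_j$, put $R_i=\prod_{l\le4,\,l\ne i}(1+x_l\mu_l)$. For $i\le4$,

$$\mathbb E[w_i\mathbf 1_{A_j}f_j]=\frac18\sum_{x\in A_j}x_iR_i(x)\,(\beta_j\cdot x). \tag{9}$$

The four coordinates are orthonormal under the uniform distribution on $A_j$, and $|R_i-1|\le1/4$. So (9) differs from the $i$th component of $\beta_j$ by at most $\|\beta_j\|_2/4\le\|\beta_j\|_\infty/2$. The linear map defined by (9) is therefore invertible. We can make (9) equal to $\eta_{ij}$ for all $i\le4$, with $\|\beta_j\|_\infty\le2t$. Then $|f_j|\le16t=8/15$, so the coins are well defined and never certain.

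Negating $x$ and all coins preserves the distribution and the events $A_j$. It negates the first four variables, the coins, and their weights $w_i$. It leaves the products and their weights unchanged. Hence the part of $\mathbb E[w_iX_j]$ on which exactly one of $X_i,X_j$ is a product vanishes. This gives $\mathbb E[w_iX_j]=\eta_{ij}$ for $i\le4<j$. It also gives $\mathbb E[w_iX_j]=0$ when $5\le i<j$ have opposite parity.

Suppose finally that $5\le i<j$ have the same parity. On $A_i$, both variables are coins and are independent given $x$, so the contribution is zero. Off $A_i$, an event of probability $d_i\ge3/8$, we have $w_iX_j=\frac12X_{i-3}X_{i-1}X_{j-3}X_{j-1}$. The last factor is a coin that comes after the other three. So $|\mathbb E[w_iX_j]|\le\frac8{15}\cdot\frac{d_i}2$.

For all $5\le i<j$, the remaining margin in Lemma 1 is thus at least $\frac7{15}\cdot\frac{d_i}2\ge\frac7{80}>t$. The lemma supplies the model.

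*Third part: $\tau_k\le1/2-2^{-k-6}$.* Suppose that the constant tables $-t$ of all sizes are produced with at most $k$ hidden variables. Put $L=2^k$ and $\delta=1-2t$. By the proof of Theorem 2, $\delta\ge0$. Take a large integer $R$, let $K=2^LR$, and consider such a model with $n=K+R$. By (2), $\mathbb E[X_iX_j]\le\delta$ for $i\ne j$. So every set $S$ of indices satisfies

$$\mathbb E\Big(\sum_{i\in S}X_i\Big)^2\le|S|+\delta|S|^2. \tag{10}$$

Let $Y$ be the average of the last $R$ listed variables, and put $\gamma=\delta+1/R$. Then $\mathbb EY^2\le\gamma$. For $i\le K$, equation (3) becomes $\mathbb E\ell_i=\delta-\mathbb E[X_iY]$.

Call an assignment to all variables a *usual run* if each listed variable takes its usual value. A usual run is determined by its hidden values, so there are at most $L$ of them. Call a history $h$ preceding some $X_i$ with $i\le K$ *critical* if it is an initial segment of a usual run and $|M(h,-x(h))|\le1/2$.

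**Fact 2** With probability at least $1-5\gamma$, the model passes through a critical history.

To see this, let $U$ be the event that $X_1,\dots,X_K$ all take their usual values. A variable has one of at most $2^L$ patterns of values on the usual runs. So some $R$ of the first $K$ listed variables have the same pattern, and they are all equal on $U$. By (10), $p(U)\le\gamma$.

If $U$ fails and no critical history is visited, then the first unusual value occurs at a history $h$ with $|M(h,-x(h))|>1/2$. For different $h$, the events that the first unusual value occurs at $h$ are disjoint. On each of them, the conditional expectation of $Y$ is $M(h,-x(h))$. Those with $|M(h,-x(h))|>1/2$ therefore have total probability at most $4\mathbb EY^2\le4\gamma$. This proves Fact 2.

Each usual run has at most one first critical history. Let $S$ be the set of indices of the listed variables that directly follow these histories, so that $|S|\le L$. At a critical history, the conditional expectation of $\ell_i$ is at least $1/4$ by (4). Using $\ell_i\ge0$, Fact 2, the Cauchy–Schwarz inequality and (10), we get

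$$\frac{1-5\gamma}4\ \le\ \sum_{i\in S}\mathbb E\ell_i\ =\ |S|\delta-\mathbb E\Big[Y\sum_{i\in S}X_i\Big]\ \le\ L\delta+\sqrt{\gamma(L+\delta L^2)} .$$

Let $R\to\infty$ and put $z=L\delta\ge\delta$. Then $(1-5z)/4\le z+\sqrt{z+z^2}$. If $z\le1/32$, the left side is at least $27/128$, while the right side is at most $(4+\sqrt{528})/128<27/128$. Hence $z>1/32$, that is, $t<1/2-2^{-k-6}$. □
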